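# Performance limits of single-photon filtering with multiple homodyne measurements and arbitrary quantum noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how well homodyne detectors without feedback can estimate, at a prescribed time, the excitation of a two-level atom that starts in its ground state and is driven by one photon. The noise fields mixed with the output may be in any state independent of the signal. When the emitted wave packet ranges over a $K$-dimensional space and is known to the filter, we determine the minimax excess error over photon counting within a factor $1+3/K$. One beam splitter and two detectors are asymptotically optimal. We also treat wave packets unknown to the filter, and give a noise state with which two detectors beat noiseless homodyne detection at emission probability one half.

## 1. INTRODUCTION

An atom driven by a single photon is excited only while the photon is missing from the field. A filter that estimates the excitation must therefore decide, from its measurement record, whether the photon has already come out. An ideal photon counter settles this question. Homodyne detectors do not, and their performance depends on the fields entering the unused ports of the receiver.

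Filters for single-photon inputs were derived in [10], and filters for several compatible measurements in [8]. Dong, Zhang and Amini combined the two settings in [5] and extended the analysis in [6]. In their model the output meets vacuum noise at a beam splitter, and both outgoing beams are measured. The simulations in [5] indicate that two homodyne detectors recover much of the performance of the ideal case, namely one detector and no noise. This leaves open how much could be gained from another noise state or from more detectors.

Related limits are known when the auxiliary fields are Gaussian. Single-shot photon detection by two homodyne detectors with vacuum noise is analysed in [14], and a static homodyne benchmark for superpositions of zero and one photon is computed in [11]. Gaussian receivers with feedforward are bounded in [17] for coherent signals, and in [15] for general signals through positivity of the Wigner function. That positivity is lost for non-Gaussian noise. Such noise gives a general covariant phase-space measurement [12], and grid states [9] are known to be useful in sensing [7] and tomography [4]. We know of no earlier quantitative limit for the present problem that covers every noise state.

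In this paper, we allow any number of homodyne detectors, any fixed linear network and any noise state independent of the signal. Feedback and feedforward are excluded. Let $q=1-p$ be the probability that the photon has come out by a prescribed time. The mean-square error in excess of photon counting is a fixed multiple of a quantity $m$, and the whole error equals $m$ once the input pulse has ended. We prove three results.

1. Suppose one receiver must serve all emitted wave packets in a $K$-dimensional space, and the filter knows the packet. The minimax value of $m$ lies between $\frac{K}{K+3}M(p)$ and $M(p)$, where
$$M(p)=\frac{pq}{(p-q)^2}\Big[1-\frac{2pq}{p-q}\ln\frac pq\Big],\qquad M(\tfrac12)=\tfrac16 .$$
2. Suppose the photon is equally likely to occupy any of $K$ orthogonal packets, and the packet is not revealed. The records for photon and vacuum are at total variation distance at most $(1+3/K)^{-K/3}$. The limit $1/e$ is sharp. We also determine the optimal $m$ within a factor $1+3/K$.
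3. If the noise is designed for a single packet, the optimal $m$ at $p=1/2$ lies between $0.1276$ and $0.1402$. The ideal case of [5] gives $0.1722$ for a real packet, and its balanced two-detector filter gives $0.2018$.

All the lower bounds come from one comparison inequality for the logarithmic gradient of a Husimi function, Lemma 3.3. The mean of the squared gradient is fixed by an identity of Carlen [3], whereas we need to control its distribution. The proof uses Stein's method [16] and a second integration by parts, which was suggested by the work of Barthe and Cordero-Erausquin on plurisubharmonic functions [2].

Section 2 describes the model and its filtering error. Section 3 derives the bounds and constructs the noise states. Section 4 concludes the paper.

*Notation.* The vacuum is $|0\rangle$, and $B^*(\xi)$ creates a photon with wave packet $\xi$. For modes $b_1,\dots,b_K$, put $D(z)=\exp\sum_j(z_jb_j^\dagger-\bar z_jb_j)$. We write $\partial_j=\partial/\partial z_j$ and $\bar\partial_j=\partial/\partial\bar z_j$. For matrices, $\|\cdot\|$ is the operator norm. The variable $\Gamma_a$ has the gamma law with shape $a$ and unit scale, and $E_0,E_1,\dots$ are standard exponential variables. Distinct variables of these kinds are independent.

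## 2. PRELIMINARY

### A. The Atom and Its Output Field

We use the example of [5], [10], namely $(S,L,H)=(I,\sqrt\kappa\,\sigma_-,0)$. The atom is in its ground state $|g\rangle$ at time $t_0\ge-\infty$, and the input is $B^*(\xi)|0\rangle$ with $\int|\xi|^2=1$. Let
$$\dot\alpha=-\tfrac\kappa2\alpha-\sqrt\kappa\,\xi,\qquad \alpha(t_0)=0,\qquad \eta=\xi+\sqrt\kappa\,\alpha .$$
The evolution stays in the one-excitation sector, and the joint state at time $t$ is
$$\alpha(t)|e\rangle|0\rangle+|g\rangle B^*(\eta1_{(t_0,t]})|0\rangle+|g\rangle B^*(\xi1_{(t,\infty)})|0\rangle. \tag{2.1}$$
Fix $t$ and put
$$P_e=|\alpha(t)|^2,\qquad w=\int_t^\infty|\xi|^2,\qquad q=\int_{t_0}^t|\eta|^2,\qquad p=1-q=P_e+w .$$
We assume $0<q<1$ and call $u=\eta1_{(t_0,t]}/\sqrt q$ the *emitted packet*.

We regard $p$ and $u$ as free parameters. When $t_0=-\infty$, every pair occurs with $w=0$. Indeed, prescribe $\alpha(t)=\sqrt p$ and $\eta=\sqrt q\,u$, solve $\dot\alpha=\frac\kappa2\alpha-\sqrt\kappa\,\eta$ backwards in time, and take $\xi=\eta-\sqrt\kappa\,\alpha$ on $(-\infty,t]$.

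If the filter knows the pulse, put $A=|u\rangle\langle u|$. If the pulse is drawn from an ensemble with common values of $P_e$ and $w$, and is not revealed, put $A=\mathbb E|u\rangle\langle u|$. We always take $A$ to have finite rank.

### B. Homodyne Receivers

A *homodyne receiver* measures a commuting family of quadratures, fixed in advance. Each quadrature is a self-adjoint linear combination of creation and annihilation operators of the output on $(t_0,t]$ and of auxiliary noise fields. The noise is described by an arbitrary density operator on its Fock space, independent of the atom and the input. This definition covers beam splitters, delays, squeezers, losses and deterministic local oscillator phases.

The *balanced receiver* is the two-detector scheme of [5] with $r^2=1/2$ and $\theta=0$. If $B_{\rm n}$ is its noise field, its photocurrents satisfy
$$(dY_1-i\,dY_2)/\sqrt2=dB_{\rm out}-i\,dB_{\rm n}^\dagger . \tag{2.2}$$

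### C. Filtering Error

Let $P_0$ be the law of the record when the output is vacuum, and $P_A$ its law when the output is one photon with density matrix $A$. Define
$$\psi_p(x,y)=\frac{pq\,xy}{px+qy},\qquad m(p,A)=\int\psi_p(dP_0,dP_A),$$
$$d(A)=1-\int\min(dP_0,dP_A).$$
Thus $d(A)$ is the total variation distance, and $m(p,A)$ is the least mean-square error for the indicator that the photon has come out. We write $m(p,u)$ and $d(u)$ when $A=|u\rangle\langle u|$.

Let $X=|e\rangle\langle e|$. By (2.1) and Bayes' rule, the filter is
$$\pi_t(X)=\frac{P_e\,dP_0}{p\,dP_0+q\,dP_A}.$$
Its mean-square error is $P_e-\mathbb E[\pi_t(X)^2]$. Since $p^2x^2/(px+qy)=px-\psi_p(x,y)$, we get
$$\mathbb E\big[(X(t)-\pi_t(X))^2\big]=\frac{P_ew}{p}+\Big(\frac{P_e}{p}\Big)^2m(p,A). \tag{2.3}$$
An ideal photon counter has $m=0$. When $w=0$, the right side of (2.3) is $m(p,A)$.

Below, $\psi$ denotes either $\psi_p$ or $\min$. Both are concave, homogeneous of degree one and 1-Lipschitz in each variable, and $0\le\psi(x,y)\le x$. Hence $\int\psi(dP_0,dP_A)$ is jointly concave in the two laws and 1-Lipschitz in each for the $L^1$ norm. It cannot increase when the record is enlarged.

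## 3. PERFORMANCE LIMITS FOR MULTIPLE HOMODYNE MEASUREMENTS

Subsection A reduces every receiver to the balanced one. Subsections B and C establish the comparison inequality, and subsection D constructs a noise state. The bounds for known and unknown packets follow in subsections E and F. Subsection G treats noise designed for one packet.

### A. Reduction to Two Detectors

Fix a space $\mathsf K\subset L^2(t_0,t]$ with orthonormal basis $v_1,\dots,v_K$, and let $b_j$ be the corresponding output modes. Fix a probability measure $\nu$ on density matrices supported in $\mathsf K$. We want to minimize
$$\Psi=\int\nu(dA)\int\psi(dP_0,dP_A)$$
over homodyne receivers.

By martingale convergence, $\Psi$ is the limit of its values for finite subfamilies of the measured quadratures. A finite subfamily involves $b_1,\dots,b_K$ and $n$ other modes. The state of those other modes is independent of the state of the $b_j$. We may assume $n\ge K$. Since enlarging the record cannot increase $\Psi$, we may also assume that the measured quadratures form a maximal commuting subspace.

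Such subspaces form one orbit of the connected group $\mathrm U(K+n)$. This group acts strongly continuously on Fock space, so $\Psi$ is continuous along the orbit. Consider the condition that the subspace projects onto all $2K$ quadratures of the $b_j$. It is the nonvanishing of a real-analytic function on the group, and heterodyne detection satisfies it. It therefore holds on a dense set, and we may assume it.

The measured subspace is now spanned by the real and imaginary parts of operators
$$z_j=b_j+c_j^\dagger,\qquad j=1,\dots,K,$$
together with $n-K$ quadratures of the other modes alone. Here each $c_j$ is linear in the quadratures of the other modes. The relations $[z_j,z_k]=[z_j,z_k^\dagger]=0$ force the $c_j$ to be canonical annihilation operators, and the remaining quadratures commute with them.

Measure those remaining quadratures first. Their outcome has a law independent of the signal and leaves the modes $c_j$ in some conditional state. By concavity, it suffices to consider a pure state $\chi=\sum_{\mathbf n}\chi_{\mathbf n}|\mathbf n\rangle$ of these modes. By continuity, we may take $\chi$ to have bounded photon number.

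The generalized eigenvectors of $z$ are $\pi^{-K/2}D(z)\sum_{\mathbf n}(-1)^{|\mathbf n|}|\mathbf n,\mathbf n\rangle$. For a signal vector $\Xi$, the outcome therefore has the usual density (see [12])
$$\pi^{-K}|\langle\Xi|D(z)|\chi^*\rangle|^2,\qquad \chi^*=\sum_{\mathbf n}(-1)^{|\mathbf n|}\bar\chi_{\mathbf n}|\mathbf n\rangle. \tag{3.1}$$
Introduce the polynomial $f(z)=\sum_{\mathbf n}\chi_{\mathbf n}z^{\mathbf n}/\sqrt{\mathbf n!}$. The vacuum amplitude is $\pi^{-K/2}e^{-|z|^2/2}f(z)$. Since $b_j^\dagger=z_j^\dagger-c_j$, adding a photon in mode $j$ replaces $f$ by $\bar z_jf-\partial_jf$. The densities for vacuum and for the packet $u=\sum_j u_jv_j$ are thus
$$Q=\pi^{-K}|f|^2e^{-|z|^2},\qquad Q_u=Q\,\Big|\sum_ju_jW_j\Big|^2,\qquad W_j=\frac{\partial_jf}{f}-\bar z_j. \tag{3.2}$$

Conversely, integrating (2.2) against $\bar v_j$ gives $z_j$, with $c_j^\dagger=-i\int\bar v_j\,dB_{\rm n}^\dagger$. Put these noise modes in the state $\chi$ and all others in vacuum. The rest of the record then involves only vacuum modes and carries no information. We have proved the following lemma.

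**Lemma 3.1.** *The infimum of $\Psi$ over all homodyne receivers equals its infimum over the densities (3.2), where $f$ is a polynomial with $\int Q=1$. Every such $f$ is realized by the balanced receiver.*

### B. Two Integral Identities

Fix such a polynomial $f$, and let $\mathbb E_Q$ denote integration against $Q$. On $\{f\ne0\}$, define
$$s=|W|^2,\qquad J_{jk}=\partial_kW_j,\qquad R=J+WW^T,$$
$$V=R\bar W+2W,\qquad \delta=\bar W^TV,\qquad \tau=s(s+3).$$
The matrix $J$ is symmetric and holomorphic. Moreover $\partial_jQ=W_jQ$, and $\bar\partial_kW_j$ equals $-1$ for $j=k$ and $0$ otherwise. By Cauchy–Schwarz,
$$|\delta|^2\le s|V|^2,\qquad |V|\le\sqrt s\,(\|R\|+2). \tag{3.3}$$

We first check that
$$\mathbb E_Q\big[s+\|R\|^2+s\|R\|\big]<\infty. \tag{3.4}$$
The entries of $fW$ and $fR$ are polynomials in $z,\bar z$, which settles the first two terms. For the third, it suffices that $|\partial f|^2/|f|$ be integrable against every weight $(1+|z|^2)^ne^{-|z|^2}$. We have
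$$\sum_j\partial_j\bar\partial_j\sqrt{|f|^2+\varepsilon}\ \ge\ \frac{|\partial f|^2}{4\sqrt{|f|^2+\varepsilon}}.$$
Integrate against the weight, move the derivatives onto it, and let $\varepsilon\downarrow0$. This proves (3.4).

Next let $\mathcal X=\sum_j\bar W_j\partial_j$ and $\bar{\mathcal X}=\sum_jW_j\bar\partial_j$. Since $\sum_j\partial_j(Q\bar W_j)=(s-K)Q$, we have
$$\mathbb E_Q[\mathcal X\Phi]=\mathbb E_Q[(K-s)\Phi] \tag{3.5}$$
for $C^1$ functions $\Phi$ with compact support in $\{f\ne0\}$.

The support condition may be replaced by integrability of $(1+s)|\Phi|+|\mathcal X\Phi|$. To see this, take a smooth $\zeta$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. The function $\zeta(Q/\varepsilon)$ has compact support in $\{f\neq0\}$. Because $\mathcal XQ=sQ$,
$$|\mathcal X\zeta(Q/\varepsilon)|\le Cs\,1_{\{Q\le2\varepsilon\}}.$$
Apply (3.5) to $\zeta(Q/\varepsilon)\Phi$ and use dominated convergence. The same statements hold for $\bar{\mathcal X}$.

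Direct differentiation gives
$$\mathcal Xs=\bar W^TJ\bar W-s,\qquad \bar{\mathcal X}(\bar W^TJ\bar W)=2|J\bar W|^2 .$$
Since $\delta=\bar W^TJ\bar W+s^2+2s$ and $J\bar W=V-(s+2)W$, it follows that $\mathcal Xs=\delta-\tau$ and
$$\begin{aligned}
\bar{\mathcal X}\delta&=2|V-(s+2)W|^2+(2s+2)(\bar\delta-\tau)\\
&=2|V|^2-4(s+2)\operatorname{Re}\delta+(2s+2)\bar\delta+2s .
\end{aligned} \tag{3.6}$$
The last step uses $(s+2)^2-(s+1)(s+3)=1$.

Let $g,h\in C^1[0,\infty)$ be real functions that are $O(s^{-1})$ at infinity, with derivatives $O(s^{-2})$. Apply (3.5) to $g(s)$, and its version for $\bar{\mathcal X}$ to $h(s)\delta$. By (3.3) and (3.6), every term in the integrability conditions is bounded by a constant times $1+s+\|R\|^2+s\|R\|$, so (3.4) justifies both applications. The results are
$$\mathbb E_Q[g'(\delta-\tau)]=\mathbb E_Q[(K-s)g],$$
$$\mathbb E_Q\big[h'\delta(\bar\delta-\tau)+h\,\bar{\mathcal X}\delta\big]=\mathbb E_Q[(K-s)h\delta].$$
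Substituting (3.6) and taking real parts proves the next lemma.

**Lemma 3.2.** *For $g,h$ as above,*
$$\mathbb E_Q[\tau g'+(K-s)g]=\mathbb E_Q[g'\operatorname{Re}\delta], \tag{3.7}$$
$$\mathbb E_Q\big[(\tau h'+(K+s+6)h)\operatorname{Re}\delta\big]=\mathbb E_Q\big[h'|\delta|^2+2h|V|^2+2sh\big]. \tag{3.8}$$
*By (3.3), the right side of (3.8) is nonnegative whenever $h\ge0$ and $s^2h$ is nondecreasing.*

### C. The Comparison Inequality

Put $a=K/3$. We compare $s$ with the variable
$$S_K=3\Gamma_a/\Gamma_2,$$
whose density is $\rho(s)=9a(a+1)s^{a-1}(s+3)^{-a-2}$. This density satisfies $(\tau\rho)'=(K-s)\rho$. Its Stein operator is therefore
$$\mathcal Ag=\tau g'+(K-s)g=(\tau\rho g)'/\rho .$$
For continuous $F$, the only solution of $\mathcal Ag=F$ that is bounded near zero is
$$\mathcal A^{-1}F(s)=\frac1{\tau\rho}\int_0^sF\rho=(s+3)^{a+1}\int_0^1\frac{F(\lambda s)\,\lambda^{a-1}}{(\lambda s+3)^{a+2}}\,d\lambda. \tag{3.9}$$

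We consider two kinds of test function:

- (a) $\phi\in C^2[0,\infty)$ is bounded and convex, and $s^3\phi''(s)$ is nondecreasing;
- (b) $\phi(s)=(K-s)_+$.

Let $\phi_0=\mathbb E\phi(S_K)$, $g=\mathcal A^{-1}(\phi-\phi_0)$ and $k=-g'$. Since $\phi-\phi_0$ is bounded and has mean zero under $\rho$,
$$g=-\frac1{\tau\rho}\int_s^\infty(\phi-\phi_0)\rho=O(s^{-1}).$$
The equation for $g$ then gives $k=O(s^{-2})$. By (3.9) and that equation, $k$ is continuous on $[0,\infty)$ and $C^1$ near zero. We claim that
$$k\ge0\ \text{on }[0,\infty),\qquad s^2k\ \text{is nondecreasing on }[0,K]. \tag{3.10}$$

In case (a), differentiating $\mathcal Ag=\phi-\phi_0$ twice gives $\tau g'''+(K+3s+6)g''=\phi''$. Equivalently,
$$\big(s^{a+2}(s+3)^{1-a}g''\big)'=s^{a+1}(s+3)^{-a}\phi''.$$
By (3.9), $g''$ is bounded near zero. Put $x=s/(s+3)$ and write $s^3\phi''(s)=\omega(x)$. Integration from zero yields
$$s^3g''(s)=\frac13\int_0^1\omega(\lambda x)\lambda^{a-2}\,d\lambda .$$
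The integral converges because $\omega(x)=O(x^3)$ near zero. Thus $s^3g''$ is nonnegative and nondecreasing. The same is true of
$$s^2k(s)=s^2\int_s^\infty g''=\int_1^\infty(\lambda s)^3g''(\lambda s)\,\lambda^{-3}\,d\lambda ,$$
which proves (3.10) in this case.

In case (b), note that $\mathcal A1=K-s$ and $\mathcal A(s+K+3)=K(K+3)$. Hence
$$g(s)=1-\frac{\phi_0\,(s+K+3)}{K(K+3)},\qquad 0\le s\le K,$$
so $k$ is a positive constant on $[0,K]$. For $s\ge K$,
$$(s-K)g=\frac{\phi_0(s-K)}{\tau\rho}\int_s^\infty\rho\ \le\ \frac{\phi_0}{\tau\rho}\int_s^\infty(y-K)\rho(y)\,dy=\phi_0 .$$
Therefore $\tau g'=(s-K)g-\phi_0\le0$, and (3.10) holds again.

Now define $h=s^{-2}\mathcal A^{-1}(s^2k)$, which is nonnegative. Expanding $\mathcal A(s^2h)=s^2k$ gives
$$\tau h'+(K+s+6)h=k. \tag{3.11}$$
Since $s^2k$ is bounded, (3.9) gives $h=O(s^{-1})$. Equations (3.9) and (3.11) then show that $h\in C^1[0,\infty)$ and $h'=O(s^{-2})$.

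It remains to check that $s^2h$ is nondecreasing. We have
$$\tau\,(s^2h)'=s^2k-(K-s)s^2h .$$
This is clearly nonnegative for $s\ge K$. For $s<K$, (3.10) gives
$$(K-s)s^2h=\frac{K-s}{\tau\rho}\int_0^sy^2k(y)\rho(y)\,dy\le\frac{s^2k(s)}{\tau\rho}\int_0^s(K-y)\rho(y)\,dy=s^2k(s).$$

Lemma 3.2 and (3.11) now imply $\mathbb E_Q[k\operatorname{Re}\delta]\ge0$. By (3.7),
$$\mathbb E_Q[\phi(s)]-\phi_0=-\mathbb E_Q[k\operatorname{Re}\delta]\le0 .$$
This proves the inequality on which all our lower bounds rest.

**Lemma 3.3.** *Let $f$ be a polynomial on $\mathbb C^K$ such that $Q=\pi^{-K}|f|^2e^{-|z|^2}$ is a probability density. For every $\phi$ of type (a) or (b),*
$$\int\phi\Big(\sum_j|\partial_j\ln Q|^2\Big)\,Q\ \le\ \mathbb E\,\phi\big(3\Gamma_{K/3}/\Gamma_2\big).$$

For $l\ge0$, the function
$$\phi(s)=-\psi_p(1,ls)=\frac{p^2}{p+qls}-p$$
is of type (a). Write $S_K=KU/\Gamma_2$ with $U=\Gamma_a/a$, so that $\mathbb EU=1$ and $\mathbb EU^2=1+3/K$. For $y\ge0$, Jensen's inequality under the law weighted by $U$ gives
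$$\mathbb E\,\psi_p(1,yU)=pqy\,\mathbb E\frac{U}{p+qyU}\ge\frac{pqy}{p+qy\,\mathbb EU^2}\ge\frac K{K+3}\,\psi_p(1,y). \tag{3.12}$$
Combining this with Lemma 3.3, we obtain
$$\mathbb E_Q\,\psi_p(1,ls)\ge\frac K{K+3}\,\mathbb E\,\psi_p(1,lK/\Gamma_2). \tag{3.13}$$

### D. A Random Noise State

Let $\Pi_n$ project onto the states of $K$ modes with at most $n$ photons. Its rank is $\ell_n=\binom{n+K}{K}$. Choose $\chi^*$ in (3.1) uniformly from the unit sphere of its range.

Fix $\psi$ and a density matrix $A$ on $\mathsf K$ with eigenvalues $\mu_1,\dots,\mu_K$. Let $\Xi_1,\dots,\Xi_K$ be the corresponding one-photon eigenvectors, and let $\Xi_0$ be the vacuum. With $Z_j(z)=\langle\Xi_j|D(z)|\chi^*\rangle$,
$$\int\psi(dP_0,dP_A)=\int\psi\Big(|Z_0|^2,\sum_{j\ge1}\mu_j|Z_j|^2\Big)\frac{dz}{\pi^K}. \tag{3.14}$$

By homogeneity, we may compute the mean of (3.14) by replacing $\chi^*$ with a standard complex Gaussian vector and dividing by $\ell_n$. Then $(Z_j(z))$ is a circular Gaussian vector with covariance
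$$\Sigma_{jk}(z)=\langle\Xi_j|D(z)\Pi_nD(z)^\dagger|\Xi_k\rangle,\qquad 0\le\Sigma(z)\le I .$$
In the state $D(z)^\dagger\Xi_j$, the photon number has mean at most $|z|^2+1$ and variance at most $3|z|^2$. For $0<\beta<1$, Chebyshev's inequality therefore gives $\Sigma(z)\to I$ uniformly on the ball $|z|^2\le\beta n$.

Under the measure $dz/(\pi^K\ell_n)$, the volume of this ball tends to $\beta^K$, and $\Sigma_{00}$ has total integral one. Since $\psi(x,y)\le x$, the exterior of the ball contributes at most $1-\beta^K+o(1)$. Letting $\beta\uparrow1$, we find that the mean of (3.14) converges to $\mathbb E\,\psi(E_0,\sum_j\mu_jE_j)$.

Lévy's lemma [13] states that an $L$-Lipschitz function on the unit sphere of $\mathbb C^\ell$ deviates from its mean by more than $\varepsilon$ with probability at most $Ce^{-c\ell\varepsilon^2/L^2}$, for universal $C,c>0$. Each outcome law is 2-Lipschitz in $\chi^*$ for the $L^1$ norm, so (3.14) is 4-Lipschitz. It thus converges in probability to the same limit.

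Finally, (3.14) is Lipschitz in $(p,A)$, uniformly in $\chi^*$ and $n$. A finite net of parameters and a union bound give the following lemma.

**Lemma 3.4.** *For every $\mathsf K$ and $\varepsilon>0$, there is a pure noise state of bounded photon number for which the balanced receiver satisfies*
$$\Big|\int\psi(dP_0,dP_A)-\mathbb E\,\psi\Big(E_0,\sum_j\mu_jE_j\Big)\Big|\le\varepsilon$$
*simultaneously for $\psi=\min$, for all $\psi_p$, and for all density matrices $A$ on $\mathsf K$.*

### E. Filtering Error for a Known Wave Packet

Define
$$M(p)=\mathbb E\,\psi_p(E_0,E_1)=2pq\int_0^1\frac{x(1-x)}{px+q(1-x)}\,dx .$$
Evaluating the integral gives the formula in Section 1. Since $\Gamma_2$ has density $xe^{-x}$, homogeneity also gives $M(p)=\mathbb E\,\psi_p(1,E_1/\Gamma_2)$.

Let $u$ be uniform on the unit sphere of $\mathsf K$. For fixed $z$, the likelihood ratio $|\sum_ju_jW_j|^2$ in (3.2) has the law of $s|u_1|^2$. By (3.13),
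$$\mathbb E_u\,m(p,u)\ge\frac K{K+3}\,\mathbb E\,\psi_p\big(1,K|u_1|^2/\Gamma_2\big).$$
By concavity, the last expectation cannot increase when the $K$ inside it is replaced by an independent $\Gamma_K$. The product $\Gamma_K|u_1|^2$ is standard exponential, so that expectation is at least $M(p)$.

Lemma 3.1 extends this bound to all receivers. Lemma 3.4, applied to rank-one $A$, supplies the converse. We obtain the following theorem.

**Theorem 3.1.** *Fix the time $t$ and a $K$-dimensional space $\mathsf K$ of emitted packets. For every homodyne receiver, with any noise state, and every $p\in(0,1)$,*
$$\mathbb E_u\,m(p,u)\ge\frac K{K+3}M(p),$$
*where $u$ is uniform on the unit sphere of $\mathsf K$. For every $\varepsilon>0$, a single noise state makes the balanced receiver satisfy $m(p,u)\le M(p)+\varepsilon$ for all $p$ and all unit vectors $u\in\mathsf K$. In particular,*
$$\frac K{K+3}M(p)\le\inf_{\text{receivers}}\ \sup_{u}\,m(p,u)\le M(p).$$

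**Remark 3.1.** The value $M(p)$ is the error obtained by measuring the qubit spanned by $|0\rangle$ and $B^*(u)|0\rangle$ in a known, uniformly random basis. With vacuum noise, $f=1$ and the balanced receiver has $m=\mathbb E\,\psi_p(1,E_1)$. By strict concavity in the first variable, this exceeds $M(p)$ for every $p\in(0,1)$.

### F. Filtering Error for an Unknown Wave Packet

Define
$$N(p)=\mathbb E\,\psi_p(E_0,1)=\mathbb E\,\psi_p(1,1/\Gamma_2)=\int_0^\infty\frac{pq\,x}{px+q}\,e^{-x}dx .$$
If $A$ is maximally mixed on $\mathsf K$, its likelihood ratio in (3.2) is $s/K$. Inequality (3.13) gives $m(p,A)\ge\frac K{K+3}N(p)$. Case (b) of Lemma 3.3 gives
$$d(A)=\frac{\mathbb E_Q(K-s)_+}{K}\le\frac1K\int_0^K(K-s)\rho(s)\,ds=\frac{\tau(K)\rho(K)}K=\Big(1+\frac3K\Big)^{-K/3}.$$
By Lemma 3.1, both bounds hold for every receiver.

They extend to every finite-rank $A$ with $\|A\|\le1/K$. Indeed, the eigenvalues of $KA$ lie in the polytope $\{0\le x_j\le1,\ \sum_jx_j=K\}$, whose vertices have entries $0$ and $1$. Hence $A$ is a convex combination of maximally mixed states of rank $K$. The extension follows because $m$ is concave in $A$ and $d$ is convex.

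For the converse, Jensen's inequality bounds the limit in Lemma 3.4 above by $\mathbb E\,\psi(E_0,1)$. For $\psi=\min$, this equals $1-1/e$. This proves our second theorem.

**Theorem 3.2.** *Fix the time $t$ and an integer $K\ge1$. If the one-photon density matrix $A$ has finite rank and $\|A\|\le1/K$, then every homodyne receiver, with any noise state, satisfies*
$$m(p,A)\ge\frac K{K+3}N(p),\qquad d(A)\le\Big(1+\frac3K\Big)^{-K/3}.$$
*Conversely, given a finite-dimensional space of packets and $\varepsilon>0$, a single noise state makes the balanced receiver satisfy*
$$m(p,A)\le N(p)+\varepsilon,\qquad d(A)\ge e^{-1}-\varepsilon$$
*for all $p$ and all $A$ supported in that space.*

**Remark 3.2.** With vacuum noise, the balanced receiver has likelihood ratio $\sum_j\mu_jE_j$ under $P_0$. If $\|A\|\le1/K$, its variance is at most $1/K$. Consequently $d(A)\le1/(2\sqrt K)$, and the argument in (3.12) gives $m(p,A)\ge pq/(1+q/K)$. The error without any measurement is $pq$. Thus vacuum noise makes this record useless as $K\to\infty$, whereas the optimal total variation distance tends to exactly $1/e$.

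### G. Noise Designed for One Wave Packet

Let $K=1$ and $p=1/2$. The variable $S_1/(S_1+3)$ has density $\frac49x^{-2/3}(1-x)$ on $(0,1)$. Lemmas 3.1 and 3.3, followed by the substitution $x=y^3$, show that every receiver satisfies
$$m(\tfrac12,u)\ge\frac12\,\mathbb E\frac{S_1}{1+S_1}=\frac54-\frac32\int_0^1\frac{dy}{1+2y^3}\approx0.12768. \tag{3.15}$$

For an upper bound we use a hexagonal grid state, of the kind introduced in [9] and used for sensing in [7]. Let $\gamma=2\pi/\sqrt3$, and let $\Lambda$ be the lattice generated by $\lambda_1=\sqrt\gamma$ and $\lambda_2=\sqrt\gamma\,e^{i\pi/3}$. For $z=b+c^\dagger$, put
$$e_\lambda=\exp(\lambda z^\dagger-\bar\lambda z)=D_b(\lambda)D_c(-\bar\lambda).$$

The lattice has cell area $\pi$, so $D_c(-\bar\lambda_1)$ and $D_c(-\bar\lambda_2)$ commute. Conjugation by displacements multiplies them by arbitrary phases. Their joint spectrum is therefore the whole torus.

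Choose a sequence of approximate joint eigenvectors with eigenvalues $(-1,-1)$ as noise states. For $\lambda=j\lambda_1+k\lambda_2$, the Weyl relations give
$$\langle D_c(-\bar\lambda)\rangle\longrightarrow(-1)^{jk+j+k}.$$
This sign is $+1$ on $2\Lambda$ and $-1$ elsewhere on $\Lambda$. The mean of $D_b(\lambda)$ is $e^{-|\lambda|^2/2}$ for vacuum and $(1-|\lambda|^2)e^{-|\lambda|^2/2}$ for one photon.

Let $T_n$ be the sum of $e_\lambda$ over the six lattice points with $|\lambda|^2=n\gamma$, for $n=1,3,4$. These are real functions of the record, and
$$T_1^2=6+2T_1+2T_3+T_4 .$$
Put $x_n=(1-n\gamma/2)e^{-n\gamma/2}$. In the limit, the means of $T_1$ for photon and vacuum differ by
$$\Delta=6\gamma e^{-\gamma/2}\approx3.5485 .$$
Its variance under their equal mixture is
$$\operatorname{Var}T_1=6-12x_1-12x_3+6x_4-36x_1^2\approx7.1628 .$$
The best affine function of $T_1$ estimates the photon indicator with mean-square error
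$$\frac14-\frac{\Delta^2}{16\operatorname{Var}T_1}\approx0.14013,$$
and the optimal filter does at least as well. Together with (3.15) and the case $K=1$ of Theorem 3.2, this gives our last result.

**Theorem 3.3.** *For every emitted packet $u$,*
$$0.1276<\inf_{\text{receivers}}m(\tfrac12,u)<0.1402,$$
*where the infimum is over homodyne receivers with arbitrary noise states. The balanced receiver achieves the upper inequality. Moreover, every homodyne receiver has $d(u)\le4^{-1/3}$. Its error probability in deciding between equally likely vacuum and one photon therefore exceeds $0.185$.*

For comparison, take a real packet $u$, as in the simulations of [5]. One noiseless homodyne detector has likelihood ratio $Y^2$, where $Y$ is standard normal under $P_0$. The balanced receiver with vacuum noise has likelihood ratio $E_1$. The resulting errors are listed below.

| Receiver | $m(\frac12,u)$ |
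|---|---|
| No measurement | $0.25$ |
| Balanced receiver, vacuum noise [5] | $0.2018$ |
| One detector, no noise (ideal case of [5]) | $0.1722$ |
| Balanced receiver, noise of Lemma 3.4 as $\varepsilon\to0$ | $0.1667$ |
| Balanced receiver, hexagonal grid noise | below $0.1402$ |
| Every homodyne receiver, every noise state | above $0.1276$ |

## 4. CONCLUSIONS

In this paper, we have bounded the improvement available to the two-homodyne filter of [5] from changing its noise state and adding detectors without feedback. For the atomic excitation at a prescribed time, the bounds become exact as the number of possible wave packets grows. In that limit the original beam splitter and two detectors suffice. For a single packet at $p=1/2$, the upper and lower bounds differ by less than ten percent.

Several questions remain open. We have not found the exact optimum for finite $K$, or decided whether the hexagonal grid is optimal for $K=1$. Our noise states depend on the prescribed time, and we have not estimated the photon number they require. Finally, grid states with Gaussian operations and feedforward are universal for quantum computation [1], so it would be interesting to know how the limits change when a few rounds of feedforward are allowed.
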